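# On the Cost of Confidence in Efficient Noise-Tolerant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslam and Decatur, building on work of Simon, showed that PAC learning a class of VC-dimension $d$ with classification noise requires $\Omega\big(\frac{d+\log(1/\delta)}{\varepsilon(1-2\eta)^2}\big)$ examples. We show that for efficient algorithms, whose running time is polynomial in $\log(1/\delta)$ and the usual parameters, this sum can become a product.

Assume that one-way functions secure against polynomial-size circuits exist. For every $c>0$ we construct a class, specified by a public random string, on which their bound is attained by an unrestricted algorithm and, for constant $\delta$, by an efficient one. Yet every efficient algorithm needs a worst-case sample size of $\frac{d^{1-c}\ln(1/\delta)}{\varepsilon(1-2\eta)^2}$, provided that $\varepsilon\le1/4$, $\delta\le1/16$, and $1/\varepsilon$, $1/\eta$, $1/(1-2\eta)$ and $\log(1/\delta)$ are polynomially bounded in $d$. Repeating a learner on $\log(1/\delta)$ fresh samples is therefore essentially optimal for this class. We also give weaker conditional bounds for conjunctions and halfspaces, and show that the restrictions to positive noise and to time polynomial in $\log(1/\delta)$ are both necessary.

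**Keywords:** Computational Learning Theory, Classification Noise, Computational Sample Complexity, Confidence Amplification, List Decoding

## 1 Introduction

In this paper, we ask how many noisy examples an efficient learner must spend in order to be reliable. In Valiant's PAC model [21], a learner must find, with probability at least $1-\delta$, a hypothesis within error $\varepsilon$ of an unknown member of a class $\mathcal F$. In the classification noise model of Angluin and Laird [1], each label it sees is flipped independently with probability $\eta<1/2$.

Aslam and Decatur [2] proved a lower bound on the cost of confidence in this model. Together with a bound of Simon [20], it shows that a class of VC-dimension $d$ requires
$$\Omega\left(\frac{d+\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right)\tag{1}$$
examples. By a result of Laird [15], minimizing disagreements attains (1) whenever $\log|\mathcal F|=O(d)$. For symmetric functions this takes polynomial time [2].

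When disagreements cannot be minimized efficiently, the standard way to gain confidence is to run a learner on $O(\log(1/\delta))$ fresh samples and test the results [14]. Even if that learner is optimal for constant $\delta$, this uses
$$O\left(\frac{d\cdot\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right)\tag{2}$$
examples. It is natural to suspect that a better method would always recover (1).

Our main result is that, if one-way functions secure against polynomial-size circuits exist, no efficient method does. We construct a class with $\log|\mathcal F|=O(d)$, specified by a public random string, that is efficiently learnable from the optimal number of examples for constant $\delta$. This holds for every distribution, accuracy and noise rate. Nevertheless, (2) is optimal for efficient learners up to a factor $d^c$, where $c>0$ is arbitrarily small, throughout the polynomial range of parameters given in Theorem 1. Under subexponential security the factor is polylogarithmic in $d$. For example, fix $\varepsilon=\eta=1/4$ and lower $\delta$ from $1/3$ to $2^{-d}$. An unrestricted learner still needs only $\Theta(d)$ examples, while an efficient learner goes from $\Theta(d)$ to nearly $d^2$.

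The class is artificial, but a weaker form of the effect holds for familiar classes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm that outputs halfspaces attains (1) for conjunctions. Under a random XOR assumption, no efficient algorithm of any kind attains it for halfspaces.

In these results the sample size is a worst-case budget, and the running time is polynomial in $\log(1/\delta)$. Both the algorithm for symmetric functions and the repetition method meet this standard, although the definition in [2] permits time polynomial in $1/\delta$. We show that the distinction matters. If the noise rate is known and time polynomial in $1/\delta$ is allowed, confidence has an additive cost for every class. The price is that the given learner is run with $\varepsilon$ reduced by a constant factor and $1-2\eta$ by a logarithmic one.

Gaps between efficient and unrestricted sample complexity were exhibited by Decatur, Goldreich and Ron [6], who also treated noise, and strengthened by Servedio [19]. Diakonikolas *et al.* [7] proved a gap in the dependence on $\varepsilon$ for statistical query algorithms that learn noisy halfspaces. All of these gaps are present at constant confidence. To our knowledge, ours is the first in distribution-free PAC learning that is caused by the confidence alone.

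We take from [6] the idea of hiding the key of a pseudorandom function in the concept. Blanc *et al.* [3] combine this idea with list decoding to separate two adversarial noise models on a fixed distribution. Our change of measure reflects a known connection between high confidence and robustness, which Georgiev and Hopkins [9] used to obtain computational gaps in private estimation. Barriers to optimal confidence have also been studied in heavy-tailed estimation [4].

## 2 Definitions

Labels lie in $\{\pm1\}$, and we write $\gamma=1-2\eta$. A *noisy example* of $f$ under $D$ is a pair $(x,y)$, where $x\sim D$ and $y$ is $f(x)$ times an independent sign of mean $\gamma$. The *error* of $h$ is $\Pr_D[h(x)\ne f(x)]$.

A *learner* for $\mathcal F$ is given $\varepsilon,\delta,\eta$ and draws a number of noisy examples that is fixed in advance. For every $f\in\mathcal F$ and every $D$, it must output a circuit of error at most $\varepsilon$ with probability at least $1-\delta$. It is *efficient* if its running time is polynomial in the size parameter of the class, $1/\varepsilon$, $1/\gamma$ and $\log(1/\delta)$. Numerical parameters are rationals of polynomial length, and we ignore the negligible error in simulating biased coins.

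A distribution is *$M$-spread* if no point has mass above $1/M$. For integer $M$, such a distribution on a finite set is a mixture of uniform distributions on $M$-element sets. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and KL for relative entropy.

We use two standard facts. The first is a variant of Laird's bound.

**Lemma 1** *Suppose that a finite class $\mathcal H$ contains a function $h_0$ of error at most $\varepsilon/2$. With probability at least $1-\delta$, every member of $\mathcal H$ that minimizes disagreements on $O\big(\frac{\log(|\mathcal H|/\delta)}{\varepsilon\gamma^2}\big)$ fresh noisy examples has error at most $\varepsilon$.*

**Proof:** If $h$ has error $p>\varepsilon$, then $\mathbf 1[h(x)\ne y]-\mathbf 1[h_0(x)\ne y]$ has mean at least $\gamma p/2$ and second moment at most $2p$. By Bernstein's inequality, the sum of $N$ copies is nonpositive with probability at most $e^{-N\varepsilon\gamma^2/20}$. Take a union bound. ■

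**Lemma 2** *Let $\delta\le1/16$. Suppose that the output of an algorithm lies in a set $G$ with probability at least $1-\delta$ on $N$ draws from $P$, and with probability at most $1/2$ on $N$ draws from $P'$. Then $N\cdot\mathrm{KL}(P'\|P)\ge\frac14\ln(1/\delta)$.*

**Proof:** Data processing gives $N\cdot\mathrm{KL}(P'\|P)\ge\frac12\ln(1/\delta)-\ln2$. ■

Suppose that $P$ and $P'$ are obtained by adding noise to two labellings, possibly randomized, of the same instance distribution. If the labellings differ with probability $\alpha$, convexity gives
$$\mathrm{KL}(P'\|P)\le\alpha\gamma\ln\frac{1-\eta}{\eta}.\tag{3}$$

## 3 The Product Lower Bound

In this section, we prove the following theorem.

**Theorem 1** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $0<c<1$. For all large $d$ there is a class $\mathcal F_d$, specified by a public string of length $\mathrm{poly}(d)$, with $d\le\mathrm{VC}(\mathcal F_d)\le\log_2|\mathcal F_d|\le2d$, such that the following hold.*

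*(a) An efficient learner, given the public string, learns $\mathcal F_d$ from $O\big(\frac{d\log(1/\delta)}{\varepsilon\gamma^2}\big)$ examples for all $\varepsilon$, all $\eta<1/2$ and all $\delta\le1/3$.*

*(b) Fix any efficient learner for these classes, even a non-uniform one, and any constant $a$. For all large $d$, whenever $\varepsilon\le1/4$, $\delta\le1/16$ and $\max\{1/\varepsilon,1/\eta,1/\gamma,\ln(1/\delta)\}\le d^a$, its sample size is at least*
$$\frac{d^{1-c}\ln(1/\delta)}{\varepsilon\gamma^2}.$$

*If subexponentially secure one-way functions exist, the theorem holds with $d/(\log d)^{O(1)}$ in place of $d^{1-c}$.*

The proof in [2] uses the chance that noise makes one member of the class look like another. We use the chance that noise makes the target look like a pseudorandom function. Each target will differ from such a function only on a secret region of density roughly $1/d$. Noise erases the evidence in this region with probability roughly $\exp(-N\varepsilon\gamma^2/d)$, and an efficient learner then fails.

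The difficulty lies in part (a). The learner must succeed for every distribution, including those that avoid the secret region or favor its least informative points. We arrange that a spread distribution which avoids the region reveals the key by doing so. Inside the region we use a labelling that reveals the key under every spread distribution. The points of large mass are memorized.

### 3.1 The Class

By [10, 13], there are pseudorandom functions $\mathrm{prf}_r:Z\to\{\pm1\}$, where $Z=\{0,1\}^k$ and the key is $r\in\{0,1\}^k$. Take $k=\lceil d^{c/20}\rceil$. Under the subexponential assumption, take $k$ to be a sufficiently large fixed power of $\lceil\log d\rceil$. In both cases $k/\log d\to\infty$, and oracle circuits of size $\mathrm{poly}(d)$ distinguish $\mathrm{prf}_r$ from a random function with advantage $o(1)$. We assume throughout that $d$ is large, so that $k^{19}\le d$.

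Let $s$ be the largest power of two with $sk^{17}\le d$, and let $q\in[k^4,2k^4]$ be prime. Put $J=q^4$ and $M=32ks$. Then
$$skJ\le16d,\qquad k/s\to0,\qquad s=2^{o(k)}.$$

Associate with $r$ the polynomial $p_r(X)=\sum_i r_iX^{i-1}$ over $\mathbb F_q$. Let $v_r\in\{0,1\}^{\mathbb F_q\times\mathbb F_q}$ be the indicator vector of its graph, so that $\|v_r\|^2=q$.

The public string specifies two random tables.

- The first gives a set $R_w\subseteq Z$ for each nonempty binary string $w$ of length at most $k$. The events $z\in R_w$ have probability $1/s$ and are $M^2$-wise independent.
- The second gives a vector $u(z)\in\{\pm1\}^{\mathbb F_q\times\mathbb F_q}$ for each $z\in Z$. These vectors are uniform and $J$-wise independent.

Using random polynomials over fields of characteristic two, both tables can be described by $\mathrm{poly}(d)$ bits and evaluated in time $\mathrm{poly}(d)$. For a distribution $\mu$ on $Z$, let $\Gamma_\mu=\mathbb E_\mu[uu^{\mathsf T}]-\mathrm{Id}$.

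**Lemma 3** *With probability $1-o(1)$, the tables have the following properties.*

- *(T1) $|R_w|\le2|Z|/s$ for every $w$.*
- *(T2) For every $M$-spread $\mu$, fewer than $M$ strings $w$ have $\mu(R_w)<1/(2s)$.*
- *(T3) $|\langle v_r,u(z)\rangle|\le\sqrt{8kq}$ for all $r$ and $z$.*
- *(T4) $\|\Gamma_\mu\|\le32k$ for every $J$-spread $\mu$.*

**Proof:** The variable $|R_w|$ has mean $\lambda=2^k/s$ and fourth central moment at most $4\lambda^2$. Hence (T1) fails with probability at most $2^{k+1}\cdot4/\lambda^2=o(1)$.

For (T2), fix $M$ points and $M$ strings. By a Chernoff bound, they have fewer than $M^2/(2s)$ incidences $z\in R_w$ with probability at most $e^{-M^2/(8s)}=e^{-4kM}$. There are at most $2^{(2k+1)M}$ choices, so with probability $1-o(1)$ this never happens. The average of $\mu(R_w)$ over any $M$ strings is then at least $1/(2s)$ when $\mu$ is uniform on $M$ points. By linearity, the same holds for every $M$-spread $\mu$.

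By Hoeffding's inequality, (T3) fails with probability at most $4^k\cdot2e^{-4k}$.

For (T4), consider the symmetric $q^2\times q^2$ matrices with zero diagonal. This space contains $\Gamma_\mu$ and has dimension at most $J$, so its unit sphere has a $\frac12$-net of size at most $5^J$. For $\Lambda$ in the net and uniform $u$, the variable $Y=u^{\mathsf T}\Lambda u$ has $\mathbb EY^2=2$.

Bonami's inequality [18, Theorem 9.21] states that a polynomial of degree two in uniform signs has $L^p$ norm at most $p-1$ times its $L^2$ norm, for $p\ge2$. Thus $\mathbb E|Y|^p\le(\sqrt2p)^p$ for all integers $p\ge1$, and
$$\mathbb Ee^{Y/8}\le\sum_{p\ge0}(\sqrt2e/8)^p\le2.$$
The average of $u(z)^{\mathsf T}\Lambda u(z)$ over $J$ fixed points therefore exceeds $16k$ with probability at most $2^Je^{-2kJ}$. A union bound over the net and the sets of points gives a total of $(10\cdot2^ke^{-2k})^J=o(1)$. The norm of a matrix in the space is at most twice its largest inner product with the net. This proves (T4) for uniform distributions on $J$ points, and convexity gives the general case. ■

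Fix any tables with these properties, and define
$$g_r(z)=\operatorname{sign}\langle v_r,u(z)\rangle,\qquad R(r)=\bigcup_{w\text{ a nonempty prefix of }r}R_w.$$
There are no ties because $q$ is odd. The domain consists of $Z$ and $d$ further *free points* $1,\dots,d$. The class $\mathcal F_d$ contains, for each $r\in\{0,1\}^k$ and $b\in\{\pm1\}^d$, the function
$$f_{r,b}(x)=\begin{cases}g_r(x)&\text{if }x\in R(r),\\ \mathrm{prf}_r(x)&\text{if }x\in Z\setminus R(r),\\ b_x&\text{if }x\text{ is a free point.}\end{cases}$$
The free points are shattered and $|\mathcal F_d|\le2^{d+k}$, as the theorem requires. Their only purpose is to make the sample size in part (a) optimal for constant $\delta$, even among unrestricted learners.

### 3.2 The Learning Algorithm

We use the following theorem of Guruswami and Sudan [12]. Given $j$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, one can list in time $\mathrm{poly}(j,k,q)$ all polynomials of degree at most $k$ that pass through more than $\sqrt{kj}$ of them. The next lemma is a form of the weighted decoding also considered in [12].

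**Lemma 4** *Given a nonzero rational vector $\psi$, one can compute in polynomial time a list containing every $r$ with $\langle v_r,\psi\rangle\ge\frac{k}{132}\|\psi\|$.*

**Proof:** Sort the coordinates of $\psi$ in decreasing order. For each $j$, run the Guruswami–Sudan algorithm on the $j$ points that index the largest coordinates. Let $t_j$ be the positive part of the $j$th largest coordinate, with $t_{q^2+1}=0$. If $p_r$ is never listed, then
$$\langle v_r,\psi\rangle\le\sum_j(t_j-t_{j+1})\sqrt{kj}\le\sqrt k\sum_j\frac{t_j}{\sqrt j}\le\sqrt{k(1+2\ln q)}\,\|\psi\|<\frac{k}{132}\|\psi\|.\qquad■$$

We next show that $g_r$ reveals its key under every spread distribution. If the margins $|\langle v_r,u(z)\rangle|$ have their usual size, then the labels correlate with $v_r$. If they are unusually small, then the unlabelled instances have unusually small second moment in the direction $v_r$.

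**Lemma 5** *There is a polynomial-time algorithm DECODE with the following property. Given $n\ge3200kJ/\gamma^2$ noisy examples of $g_r$ under any $J$-spread distribution $\mu$, it outputs a list containing $r$ with probability at least $1-1/(100k)$.*

**Proof:** Write $v=v_r$, $\Gamma=\Gamma_\mu$ and $\phi=\mathbb E_\mu[g_ru]$. From the examples $(z_i,y_i)$ the algorithm computes the unbiased estimates
$$\hat\phi=\frac1{\gamma n}\sum_iy_iu(z_i),\qquad\hat\Gamma=\frac1n\sum_iu(z_i)u(z_i)^{\mathsf T}-\mathrm{Id}.$$
It applies Lemma 4 to $\hat\phi$ and to every row of $-\hat\Gamma$, skipping zero vectors.

We have $\mathbb E\|\hat\phi-\phi\|^2\le q^2/(\gamma^2n)$ and $\mathbb E\|\hat\Gamma-\Gamma\|^2\le q^4/n$. By Markov's inequality, with probability at least $1-1/(100k)$,
$$\|\hat\phi-\phi\|\le\frac1{12\sqrt k}\qquad\text{and}\qquad\|\hat\Gamma-\Gamma\|\le\frac14.$$
Assume that these bounds hold. By (T4), $\|\hat\Gamma\|\le33k$. Every unit vector $\psi$ satisfies $\langle\psi,\phi\rangle^2\le\mathbb E_\mu\langle\psi,u\rangle^2\le1+32k$, so $\|\hat\phi\|\le6\sqrt k$. Let $S=\langle v,u(z)\rangle$ with $z\sim\mu$.

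Suppose first that $\mathbb ES^2\ge q/2$. By (T3),
$$\langle v,\phi\rangle=\mathbb E|S|\ge\frac{q/2}{\sqrt{8kq}}\ge\frac{\sqrt q}{6\sqrt k}.$$
Since $\|v\|=\sqrt q\ge k^2$, it follows that $\langle v,\hat\phi\rangle\ge\frac{\sqrt q}{12\sqrt k}\ge\frac k{72}\|\hat\phi\|$. Hence $r$ is listed.

Otherwise $v^{\mathsf T}\Gamma v=\mathbb ES^2-q<-q/2$, and so $v^{\mathsf T}\hat\Gamma v<-q/4$. Let $\psi_1,\dots,\psi_q$ be the rows of $-\hat\Gamma$ indexed by the support of $v$. Then
$$\sum_i\langle v,\psi_i\rangle>\frac q4,\qquad\sum_i\|\psi_i\|\le\sqrt q\,\|\hat\Gamma\|\le33k\sqrt q.$$
Some nonzero row therefore has $\langle v,\psi_i\rangle\ge\frac{\sqrt q}{132k}\|\psi_i\|\ge\frac k{132}\|\psi_i\|$, and again $r$ is listed. ■

**Proof of Theorem 1(a):** We first treat $\delta=1/3$. Put $L=8sJ$, $\theta=\varepsilon/(2L)$ and $n_0=\lceil12800skJ/\gamma^2\rceil$. Note that $L\ge M$. The learner has three steps, each with a fresh sample.

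1. Draw $\lceil16k/(\theta\gamma^2)\rceil$ examples. Let $H$ be the set of points of $Z$ seen at least $4k/\gamma^2$ times. Let $h_H$ take the majority label at each point of $H$, and the value $1$ on the rest of $Z$.

2. Draw $\lceil4n_0/\varepsilon\rceil$ examples and keep the first $n_0$ that lie in $Z\setminus H$. If there are too few, skip this step. Call $w$ *starved* if at most $n_0/(4s)$ kept examples lie in $R_w$. Build a list of keys by a prefix search in the manner of [11], starting from the two strings of length one and making at most $2M$ visits. On visiting $w$:
   - if $w$ is not starved, run DECODE on the kept examples in $R_w$ and add its output to the list;
   - if $w$ is starved and $|w|<k$, visit $w0$ and $w1$;
   - if $w$ is starved and $|w|=k$, add $w$ to the list.

3. The *candidates* on $Z$ are $h_H$ and the restrictions to $Z$ of the concepts whose keys are listed. Let $\mathcal H$ consist of all their extensions to the free points. Minimize disagreements over $\mathcal H$ as in Lemma 1, with failure probability $1/100$.

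The minimization takes polynomial time, because the candidate and each free label can be optimized separately. Since $skJ\le16d$ and $|\mathcal H|\le2^d(2^k+1)$, each step uses $O(d/(\varepsilon\gamma^2))$ examples. Let the target be $f_{r,b}$. It remains to show that $\mathcal H$ is likely to contain a function of error at most $\varepsilon/2$.

In Step 1, a point of mass at least $\theta$ is omitted from $H$ with probability at most $e^{-2k}$. Given the instances, each majority label is wrong with probability at most $e^{-2k}$. With probability $1-o(1)$ neither event occurs at any of the $2^k$ points, and we assume this. If $D(Z\setminus H)\le\varepsilon/2$, then an extension of $h_H$ has error at most $\varepsilon/2$.

Otherwise, let $\mu$ be $D$ conditioned on $Z\setminus H$. It is $L$-spread, and with probability $1-o(1)$ Step 2 obtains $n_0$ independent examples under $\mu$. By Chernoff bounds, except with probability $2^{k+1}e^{-n_0/(24s)}=o(1)$, every $w$ satisfies
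$$w\text{ starved}\ \Rightarrow\ \mu(R_w)<\frac1{2s},\qquad w\text{ not starved}\ \Rightarrow\ \mu(R_w)>\frac1{8s}.$$
By (T2), fewer than $M$ strings are then starved, so the search finishes within $2M$ visits.

Consider a fixed prefix $w$ of $r$ with $\mu(R_w)>1/(8s)$. The target equals $g_r$ on $R_w$, and $\mu$ conditioned on $R_w$ is $J$-spread. Given their number, the kept examples in $R_w$ are independent examples under this conditional distribution. If $w$ is not starved, that number exceeds $3200kJ/\gamma^2$. By Lemma 5 and a union bound over the $k$ prefixes, except with probability $1/100$, DECODE lists $r$ on every such prefix that is not starved.

If every prefix of $r$ is starved, the search reaches $r$ and lists it. Otherwise it reaches the shortest prefix that is not starved, and DECODE lists $r$. In either case $\mathcal H$ contains the target. The total failure probability is at most $2/100+o(1)<1/3$.

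For general $\delta$, run this learner $O(\log(1/\delta))$ times with accuracy $\varepsilon/2$ and apply Lemma 1 to the results. □

### 3.3 The Cost of High Confidence

**Proof of Theorem 1(b):** Fix parameters in the stated range, and let $N\le\mathrm{poly}(d)$ be the sample size. Let $D$ spread mass $4\varepsilon$ uniformly over $Z$ and put the rest on one free point. Take $b=(1,\dots,1)$.

Let $P_r$ be the law of a noisy example of $f_{r,b}$. Let $P'_r$ be the same law with the target replaced by $\mathrm{prf}_r$ on all of $Z$. Let $G_r$ be the set of hypotheses with error at most $\varepsilon$ for $f_{r,b}$. By (T1), $R(r)$ has density at most $2k/s$. Every member of $G_r$ therefore disagrees with $\mathrm{prf}_r$ on at most a $1/4+2k/s\le5/16$ fraction of $Z$.

We claim that for some $r$, the learner run on $P'_r$ outputs a member of $G_r$ with probability at most $1/2$. Suppose not, and consider the following test of an oracle $O:Z\to\{\pm1\}$. Run the learner on noisy examples under $D$, using $O$ to label $Z$. Then draw $k$ fresh uniform points of $Z$, and accept if the hypothesis disagrees with $O$ on at most $3k/8$ of them. With the parameters and tables built in, the test is a circuit of size $\mathrm{poly}(d)$.

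For every $r$, the test accepts $\mathrm{prf}_r$ with probability at least $\frac12(1-e^{-k/128})$. Now let $O$ be a random function. Except with probability $k(N+k)/2^k=o(1)$, the test points are distinct and unseen, and then the test accepts with probability at most $e^{-k/32}$. For large $d$ this contradicts pseudorandomness, and the claim follows.

Fix such an $r$. The quantity $\gamma\ln\frac{1-\eta}\eta$ is at most $4\gamma^2$ if $\eta\ge1/4$, and at most $2a\gamma^2\ln d$ if $d^{-a}\le\eta<1/4$. For large $d$, both bounds are at most $k\gamma^2$. By (3) and $s>d/(2k^{17})$,
$$\mathrm{KL}(P'_r\|P_r)\le4\varepsilon\cdot\frac{2k}s\cdot k\gamma^2\le\frac{16k^{19}\varepsilon\gamma^2}d.$$
On $P_r$ the learner outputs a member of $G_r$ with probability at least $1-\delta$. Lemma 2 now gives
$$N\ge\frac d{64k^{19}}\cdot\frac{\ln(1/\delta)}{\varepsilon\gamma^2}.$$
The two choices of $k$ give the two forms of the theorem. □

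The proof applies unchanged to randomized hypotheses. We have not tried to reduce the exponent of $k$.

### 3.4 Conjunctions and Halfspaces

The same change of measure applies to natural classes, by way of two known hardness results.

- Feldman *et al.* [8, Theorem 1.1] prove the following for every constant $\alpha>0$. Given examples of which some conjunction fits a $1-\alpha$ fraction, it is NP-hard to find a halfspace that fits a $1/2+\alpha$ fraction.
- Daniely [5, Theorem 1.3] assumes that random XOR formulas of polylogarithmic arity are hard to refute strongly (his Assumption 1.2). It follows for every $\nu>0$ that no polynomial-time algorithm achieves error $3/8$ on all labelled distributions over $\{\pm1\}^n$ on which some halfspace has error at most $2^{-\log^{1-\nu}n}$.

**Theorem 2** *Let $\varepsilon=\eta=1/4$, and consider efficient learners over the $n$-dimensional hypercube that use at most $\mathrm{poly}(n)+K\ln(1/\delta)$ examples.*

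*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such learner with constant $K$ learns conjunctions and outputs halfspaces.*

*(b) Under Daniely's assumption, for every $0<\nu<1$, no such learner with $K=2^{\log^{1-\nu}n}$ learns halfspaces, whatever hypotheses it outputs.*

**Proof:** We may assume $K\ge1$. Choose $\delta\le1/16$ so that $\ln(1/\delta)$ is polynomial in $n$ and $N\le2K\ln(1/\delta)$. Take any labelled distribution on which some $f$ in the class has error $\alpha\le1/(8K)$. Add noise at rate $1/4$ and run the learner. Let $P'$ be the law of its examples, and let $P$ be the law of noisy examples of $f$ under the same instance distribution.

By (3), $N\cdot\mathrm{KL}(P'\|P)\le\frac12N\alpha\ln3<\frac14\ln(1/\delta)$. By Lemma 2, with probability greater than $1/2$ the hypothesis is within $1/4$ of $f$. Its error on the given labels is then at most $3/8$. After repetition and testing, this contradicts the first cited result in case (a), and the second, applied with $\nu/2$, in case (b). □

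Conjunctions are efficiently learnable by conjunctions with noise [1], and minimizing disagreements attains (1) for them. Part (a) shows that no polynomial increase in the first term of (1) lets an efficient proper learner attain the second. There is no conflict with the additive bound quoted in [2] for statistical query classes, since [2] allows time polynomial in $1/\delta$.

## 4 Optimality of the Product Lower Bound

Repetition and Lemma 1 give the upper bound (2) for every class that has an efficient learner attaining (1) at constant confidence. The gap in Theorem 1 is therefore the largest possible for such a class, up to the factor $d^c$. In this section, we show that the theorem also needs its restrictions to time polynomial in $\log(1/\delta)$ and to positive noise. We do so by trading time for examples.

**Theorem 3** *Let $A$ learn a class $\mathcal F$ from $m$ examples, with error $\varepsilon/8$ and confidence $2/3$, at the noise rate $\eta'$ given by $1-2\eta'=\gamma/(4\ell)$, where $\ell\ge\log_2(6m)$ is an integer. Let $\delta\le1/3$, and let $1\le j\le\ln(1/\delta)$ be an integer. Then $\mathcal F$ can be learned at the known noise rate $\eta$, with error $\varepsilon$ and confidence $1-\delta$, from*
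$$O\left(jm+\frac{\log(1/\delta)}{\varepsilon\gamma^2}\right)$$
*examples, using $O(j\delta^{-33/j})$ calls to $A$ and polynomial additional time per call.*

For $j=1$, confidence has the additive cost that appears in (1), and the time is polynomial in $1/\delta$. For $j$ near $\ln(1/\delta)$, we recover the cost of repetition.

We need a form of reverse hypercontractivity (see [17]). We include a short proof by the coupling method of Marton [16].

**Lemma 6** *Let the pairs $(\xi_i,\xi_i')$, $1\le i\le N$, be independent with a common law $\Pi$ that gives each point of $\{\pm1\}^2$ mass at least $1/16$. Then for all sets $B$ and $G$,*
$$\Pr[\xi\in B,\ \xi'\in G]\ge\big(\Pr[\xi\in B]\Pr[\xi'\in G]\big)^{32}.$$

**Proof:** Let $\sigma,\sigma'$ be laws on $\{\pm1\}$ at total variation distances $\tau,\tau'$ from the marginals $\Pi_1,\Pi_2$. Draw a pair from $\Pi$ and alter each coordinate by an optimal coupling. This gives a coupling $\pi$ of $\sigma$ and $\sigma'$ within distance $\tau+\tau'$ of $\Pi$. Bounding KL by $\chi^2$ and applying Pinsker's inequality, we obtain
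$$\mathrm{KL}(\pi\|\Pi)\le16\|\pi-\Pi\|^2\le32(\tau+\tau')^2\le32\big(\mathrm{KL}(\sigma\|\Pi_1)+\mathrm{KL}(\sigma'\|\Pi_2)\big).$$

We may assume that $B$ and $G$ are nonempty. Generate $\xi$ conditioned on $B$ and $\xi'$ conditioned on $G$ one coordinate at a time, coupling their next-coordinate laws in this way. By the chain rule, the resulting law has relative entropy at most $-32\ln(\Pr[\xi\in B]\Pr[\xi'\in G])$ with respect to $\Pi^N$. It is supported on $B\times G$, so its relative entropy is at least $-\ln\Pi^N(B\times G)$. ■

**Proof of Theorem 3:** We first show how to turn one label $y$ of mean $(\gamma/4)f(x)$ into $\ell$ independent labels of mean $\gamma'f(x)$, where $\gamma'=\gamma/(4\ell)$. Let $P_\pm$ be the law of $\ell$ independent signs of mean $\pm\gamma'$. Pointwise,
$$\frac{|P_+-P_-|}{P_++P_-}\le\tanh(\ell\operatorname{artanh}\gamma')\le\ell\gamma'=\frac\gamma4.$$
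Hence $\frac12(P_++P_-)+\frac{2y}\gamma(P_+-P_-)$ is a probability distribution, and its average over $y$ is $P_{f(x)}$. It is symmetric in the $\ell$ signs, so it can be sampled efficiently. We call these signs the *clones* of $y$.

Put $\beta=\delta^{1/j}/2$ and
$$Q=\left\lceil4(9/\beta)^{32}\ln(3/\beta)\right\rceil,\qquad N=\max\left\{2m,\left\lceil\frac{32}\varepsilon\ln\frac{3Q}\beta\right\rceil\right\}.$$
Draw a *pool* of $N$ examples and flip each label with probability $1/4$. Write the resulting labels as $f(x_i)\xi_i$. Then perform $Q$ *trials*, each with fresh coins:

1. Flip a copy of each pool label with probability $1/4$, obtaining $f(x_i)\xi'_i$, and clone it.
2. Choose $m$ pool indices uniformly with replacement. Abort if some index is chosen more than $\ell$ times.
3. Run $A$ on the chosen instances, labelling each occurrence with a new clone.

Call a trial *good* if it returns a hypothesis that disagrees with $f$ on at most $\varepsilon N/8$ pool instances.

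Fix the instances. A trial aborts with probability at most $m(m/N)^\ell\le1/6$. Averaged over $\xi$, it coincides until it aborts with a run of $A$ at noise rate $\eta'$ under the uniform distribution on the pool. It is therefore good with probability at least $1/2$.

Let $G$ be the set of values of $\xi'$ given which a trial is good with probability at least $1/4$. Then $\Pr[\xi'\in G]\ge1/3$. Let $B$ be the set of $\xi$ for which $\Pr[\xi'\in G\mid\xi]<(\beta/9)^{32}$. The two rounds of flipping ensure that Lemma 6 applies. If $\Pr[\xi\in B]\ge\beta/3$, it gives $\Pr[\xi\in B,\ \xi'\in G]\ge(\beta/9)^{32}$, contrary to the definition of $B$. So $\Pr[\xi\in B]<\beta/3$. Given any $\xi\notin B$, the trials are independent, and the probability that none is good is at most $\beta/3$.

Now let the instances be random again. Given the indices chosen in one trial, its hypothesis is independent of the unchosen instances, of which there are at least $N/2$. By a Chernoff bound, the probability that the trial is good while its hypothesis has error above $\varepsilon/2$ is at most $e^{-\varepsilon N/32}\le\beta/(3Q)$.

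Altogether, a pool yields a hypothesis of error at most $\varepsilon/2$ except with probability $\beta$. With $j$ independent pools, the failure probability is $\beta^j\le\delta/2$. Apply Lemma 1 with failure probability $\delta/2$ to the at most $jQ=O(j\delta^{-33/j})$ hypotheses. Since $jN=O(jm+\log(1/\delta)/\varepsilon)$, the total sample size is as claimed. □

Finally, suppose that $\eta=0$ and $A$ is a noise-free learner. No flipping or cloning is then needed, and the argument reduces to ordinary resampling. A trial is good with probability at least $2/3$ on every pool, so $O(\log(1/\delta))$ trials and $O(m+\log(1/\delta)/\varepsilon)$ examples suffice. Theorem 1 thus has no noise-free analog, although it holds at every inverse polynomial noise rate.
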